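# Tight Bounds on the Price of Rawlsian Fairness in Shelter Allocation with Fixed Node Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ indivisible population nodes are allocated to $q$ capacitated shelters so as to minimize the largest distance, with ties broken by total distance. For bounded node sizes, the price of fairness of this rule is known to be $O(n)$, and this order is known to be tight for non-metric distances. We determine how far the bound can be improved by taking $q$ into account. For nodes of equal size, the worst-case ratio of fair to utilitarian cost is exactly $\min(n,q)$. For every fixed finite set of at least two integer sizes, it is $\Theta(\min(n,q^2))$. The lower bounds hold in the Euclidean plane. The upper bounds hold for arbitrary nonnegative distances and extend to every equitable aggregation function. The quadratic upper bound uses thin spanning trees obtained from the solution of the Kadison–Singer problem. For fixed $q\ge2$, unrestricted $n$ and integer sizes up to $W$, the worst-case ratio is shown to be $\Theta(W^q)$.

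**Keywords:** Price of fairness, equity, humanitarian logistics, Graver bases, thin trees

## 1 Introduction

An authority that protects the worst-off victims of a disaster will usually increase the average distance to the shelters. The relative increase is called the *price of fairness* (PoF). [Gutjahr, 2021] studies it for a two-stage model in which shelters are opened before the disaster, and population nodes (PNs) are allocated to them afterwards. A PN cannot be split. In the second stage, the ex-post policy and the recursive ex-ante policy of that article act alike: they minimize the largest distance and, subject to this, the total distance.

For this allocation stage, the article proves
$$\mathrm{PoF}\le n\,w_{\max}/w_{\min}-1, \tag{1}$$
where $n$ is the number of PNs, and $w_{\max}$ and $w_{\min}$ are their largest and smallest size. Its Proposition 7 shows that the order $n$ cannot be reduced, by an example with equal sizes, $n$ shelters, and distances not required to satisfy the triangle inequality.

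In applications, there are usually far fewer shelters than PNs. It is therefore natural to ask for a bound in terms of the number $q$ of open shelters. Helping one remote PN displaces a second one, which displaces a third one, and so on. Such a chain need not visit a shelter twice, so one expects a bound of order $q$.

We show that this is correct for equal sizes and false for every other fixed set of sizes. Already with sizes 1 and 2, helping a single person can force $\Omega(q^2)$ others to move. The main result is that this quadratic order is the true one. Let the sizes be taken from a set of $r\ge2$ positive integers with least common multiple $L$, and let $q\ge 8(r+2)$. With $n$ unrestricted, we prove
$$\frac{1}{16(r+2)}\cdot\frac{q^2L}{w_{\min}}\;\le\;1+\sup\mathrm{PoF}\;\le\;42(r+1)\ln(40L)\cdot\frac{q^2L}{w_{\min}}. \tag{2}$$
The lower bound is realized in the Euclidean plane, whereas the upper bound needs no triangle inequality. Thus the worst case is bounded independently of $n$, and it is governed by the divisibility properties of the sizes.

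Section 2 discusses earlier work, and Section 3 introduces the notation. Section 4 translates the problem into one on directed graphs and settles the case of equal sizes. The two sides of (2) are proved in Sections 5 and 6. Section 7 treats a fixed number of shelters. Section 8 examines soft capacities and the location stage, and Section 9 concludes.

## 2 Related Literature

The PoF was introduced in [Bertsimas et al., 2011] and [Caragiannis et al., 2012]. [Nicosia et al., 2017] study it for indivisible items sharing a single capacity. For the allocation problem considered here, the closest results are Propositions 6 and 7 of [Gutjahr, 2021] (numbered as in the preprint). We are not aware of an earlier bound for this problem that is independent of $n$.

Our reduction leads to the Graver basis of the matrix with columns $w(e_u-e_v)$, where $w$ is a size and $u,v$ are shelters. Decomposing the difference of two solutions into Graver elements is a standard technique of integer programming. For $q=2$, these elements are the primitive partition identities of [Diaconis et al., 1996]. Two general methods bound their norm. The Steinitz lemma gives a bound that is exponential in $q$ [Eisenbrand et al., 2018], and we use it in Section 7. Decomposition into circuits [Sturmfels, 1996, Chapter 4] gives a total size of $O(rq^3L)$, since $O(rq^2)$ circuits of total size at most $qL$ suffice. For fixed sizes, Propositions 4 and 5 below replace this cubic order by the exact order $q^2$.

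The idea of correcting a flow with the help of a thin spanning tree is due to Goddyn and was used for the asymmetric traveling salesman problem by [Asadpour et al., 2017]. From the Kadison–Singer theorem of [Marcus et al., 2015], [Harvey and Olver, 2014] derived thin trees for graphs with small effective resistances. We apply the explicit version in [Anari and Oveis Gharan, 2014]. The counting argument in our Lemma 1 is related to the determinant argument for online leverage scores in [Cohen et al., 2016].

## 3 Problem Formulation

Let $q\ge2$, and let $\mathcal W$ be a finite nonempty set of positive integers. We write $r=|\mathcal W|$, $L=\operatorname{lcm}\mathcal W$, $w_{\min}=\min\mathcal W$ and $w_{\max}=\max\mathcal W$.

**Definition 1.** An *instance* consists of at most $q$ open shelters $j$ with capacities $c_j$, finitely many PNs $k$ with sizes $w_k\in\mathcal W$, and distances $d_{kj}\ge0$. It is *planar* if the $d_{kj}$ are Euclidean distances between points of $\mathbb R^2$. An *allocation* $y$ assigns a shelter $y(k)$ to each PN $k$ such that $\sum_{k:\,y(k)=j}w_k\le c_j$ for all $j$. We assume that an allocation exists.

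Here $w_k$ is the number of persons to be evacuated from $k$ in the realized scenario, and $N=\sum_kw_k$ is their total number. Each person in $k$ has cost $d_{k,y(k)}$. The *total cost* of $y$ is $\sum_kw_kd_{k,y(k)}$, and its minimum is the utilitarian cost $K_u$.

As in [Gutjahr, 2021], a function $\mathcal I:\mathbb R^N\to\mathbb R$ is an *equitable aggregation function* if it is nondecreasing and symmetric and satisfies
$$f_j>f_i,\ \epsilon>0\quad\Longrightarrow\quad\mathcal I(f)\le\mathcal I(f+\epsilon e_j-\epsilon e_i). \tag{3}$$
Let $K_{\mathcal I}$ be the least total cost of an allocation minimizing $\mathcal I$. This corresponds to the tie-break rule of that article. For the Rawlsian measure $\mathcal I=\max$ we write $K_{\max}$, so that $\mathrm{PoF}=K_{\max}/K_u-1$.

**Definition 2.** Let $\rho(q,\mathcal W)$ be the supremum of $K_{\max}/K_u$ over all instances with $K_u>0$. Let $\rho^{pl}(q,\mathcal W)$ be the supremum over the planar ones.

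**Definition 3.** A *sized digraph* is a finite loopless directed multigraph in which each arc $a$ has a positive integer size $w(a)$. A set of arcs is *balanced* if, at every vertex, its entering and its leaving arcs have the same total size. It is *primitive* if it is nonempty and balanced and has no nonempty proper balanced subset. By $G(q,\mathcal W)$ we denote the supremum of the total size of a primitive set on at most $q$ vertices with sizes in $\mathcal W$.

The complement of a balanced subset of a balanced set is balanced. Hence every balanced set can be partitioned into primitive sets.

## 4 Reduction to Primitive Sets

We first show that primitive sets bound the price of fairness from above.

**Proposition 1.** Let $g=\gcd\mathcal W$. For every instance and every equitable aggregation function $\mathcal I$,
$$K_{\mathcal I}\le\frac{\min\{N,\;G(q,\mathcal W\cup\{g\})\}}{w_{\min}}\;K_u .$$

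**Proof.** Let $y$ be a utilitarian allocation, and let $y'$ be a minimizer of $\mathcal I$ with total cost $K_{\mathcal I}$. For each PN $k$ with $y(k)\ne y'(k)$, draw an arc of size $w_k$ from $y(k)$ to $y'(k)$.

Let $\Delta_j$ be the load of shelter $j$ under $y'$ minus its load under $y$. The $\Delta_j$ are multiples of $g$ with sum zero. Add auxiliary arcs of size $g$, each leading from a shelter with $\Delta_j>0$ to a shelter with $\Delta_j<0$, such that exactly $|\Delta_j|/g$ of them meet shelter $j$. The resulting arc set is balanced. Partition it into primitive sets.

Consider one of these sets, and let $P$ be the set of PNs belonging to its arcs. The auxiliary arcs contain no directed cycle, so $P\ne\emptyset$. By balance, moving only the PNs of $P$ from $y$ to $y'$ changes the load of $j$ by an amount between $0$ and $\Delta_j$. Let $y''$ agree with $y$ on $P$ and with $y'$ elsewhere. Its loads lie between those of $y$ and $y'$, so $y''$ is an allocation.

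Let $\alpha$ and $\beta$ be the cost vectors of the persons in $P$ under $y$ and $y'$, respectively. Let $\bar\beta$ be the mean of $\beta$, and let $\gamma$ be the cost vector of all other persons under $y'$. We claim that
$$\bar\beta\le\max_i\alpha_i. \tag{4}$$
Suppose not. For small $\eta\in(0,1)$, the vector with components $\beta'_i=\bar\beta+\eta(\beta_i-\bar\beta)$ then satisfies $\beta'\ge\alpha$. Moreover, $\beta$ arises from $\beta'$ by finitely many transfers, each from a component below $\bar\beta$ to a component above $\bar\beta$. Monotonicity and (3) give
$$\mathcal I(\alpha,\gamma)\le\mathcal I(\beta',\gamma)\le\mathcal I(\beta,\gamma).$$
So $y''$ also minimizes $\mathcal I$, and its total cost is smaller than that of $y'$. This contradiction proves (4).

Let $N_P$ be the number of persons in $P$. By (4), their total cost under $y'$ is at most $N_P\max_i\alpha_i$. Under $y$ it is at least $w_{\min}\max_i\alpha_i$. Now use $N_P\le\min\{N,G(q,\mathcal W\cup\{g\})\}$ and sum over the primitive sets. The unmoved PNs have the same cost under both allocations, and the claimed factor is at least 1. □

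Conversely, a primitive set that can be drawn with unit arcs yields a bad planar instance.

**Proposition 2.** Consider a primitive set of total size $N$. Suppose that its vertices are points of the plane at mutual distance at least 1, and that each arc joins two points at distance exactly 1. Fix an arc $a_0$. Then there are planar instances with one shelter per vertex, one PN of size $w(a)$ per arc $a$, and a unique minimizer of the largest distance, over which
$$\sup K_{\max}/K_u\ge\frac{N-w(a_0)}{w(a_0)}.$$
If some point $z$ has distance 1 from both ends of $a_0$ and distance greater than 1 from all other vertices, the right-hand side can be replaced by $N/w(a_0)$.

**Proof.** Let the capacity of a vertex be the total size of its leaving arcs. Sending all PNs to the tails of their arcs is feasible, and by balance so is sending all of them to the heads. The capacities add up to $N$, so every allocation fills every shelter.

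Let $\delta\in(0,1/2)$ be small. For $a=(u,v)\neq a_0$, place its PN at $u+\delta(v-u)$. It has distance $\delta$ from $u$ and $1-\delta$ from $v$. Its distance from a third vertex $v'$ is at least $|v'-u|-\delta\ge1-\delta$. Equality would require $|v'-u|=1$ and the PN to lie on the segment from $u$ to $v'$, which would force $v'=v$. So this distance exceeds $1-\delta$.

Place the PN of $a_0$ at the head of $a_0$. If $z$ exists, place it instead near $z$, at distance 1 from the tail and $1-\delta$ from the head. In both cases, the head is the only shelter within distance $1-\delta$.

An allocation with largest distance at most $1-\delta$ therefore sends each PN to its tail or its head, and it sends $a_0$ to its head. Since all shelters are full, the arcs sent to their heads form a balanced set. By primitivity, this set contains all arcs. Hence the allocation to the heads is the unique minimizer of the largest distance.

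Its total cost is $(1-\delta)(N-w(a_0))$ in the first case and $(1-\delta)N$ in the second. We have $K_u>0$, and the allocation to the tails gives $K_u\le w(a_0)+\delta N$. Let $\delta\to0$. □

Because the minimizer is unique, lower bounds obtained in this way hold for every tie-break rule.

**Proposition 3.** Let all PNs have the same size, and let $n\ge2$. Over instances with at most $n$ PNs and at most $q$ shelters, the supremum of $K_{\max}/K_u$ is $\min(n,q)$. The same holds for planar instances.

**Proof.** For $\mathcal W=\{w\}$, the primitive sets are the simple directed cycles. So $G(q,\mathcal W)=qw$, and Prop. 1 gives the upper bound.

For the lower bound, take a directed cycle on a regular polygon with $\min(n,q)$ sides of length 1. A polygon with two sides is a segment traversed in both directions. Apply Prop. 2, with $z$ the apex of an equilateral triangle erected outwards on $a_0$. □

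## 5 A Quadratic Lower Bound

With two different sizes, we can build connections that carry either their full flow or none of it. We couple $\Theta(q)$ of them and send their joint flow back along a path of length $\Theta(q)$.

Assume $r\ge2$, and let $\ell$ be the least number of elements of $\mathcal W$ whose least common multiple is $L$. Then $\ell\le\min(r,\log_2L)$.

**Proposition 4.** If $r\ge2$ and $q\ge8(\ell+2)$, then
$$\rho^{pl}(q,\mathcal W)\ge\frac{q^2L}{16(\ell+2)\,w_{\min}}.$$
Instances with at most $q^2L$ PNs suffice.

**Proof.** Write $w=w_{\min}$. Since $r\ge2$, we have $L\ge2w$. Choose $s_1,\dots,s_\ell\in\mathcal W$ with least common multiple $L$. We use three building blocks in the lattice $\mathbb Z^2$:

- A *bundle* of value $F$ and size $s$ consists of $F/s$ parallel arcs of size $s$ between neighboring lattice points.
- A *pipe* of value $F$ is a lattice path with a bundle of value $F$ and size $w$ on each step.
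- A *valve* is a lattice path of $\ell$ steps, with a bundle of value $L$ and size $s_i$ on step $i$.

*Construction.* Let $t,p\ge1$ be integers, and put $m_i=(i,0)$ for $0\le i\le2t$. The arcs are as follows (see Fig. 1).

(a) For odd $i$, a valve leads from $(i,\ell)$ down to $m_i$. A bundle of value $L-w$ leads from $m_i$ to $m_{i-1}$, and one of value $w$ from $m_i$ to $m_{i+1}$. These two bundles have size $w$ and are called *links*.

(b) For even $i$ with $0<i<2t$, a valve leads from $m_i$ down to $(i,-\ell)$. For $i=0$ and $i=2t$, we use instead pipes of values $L-w$ and $w$, respectively.

(c) For $1\le i\le2t$, a bundle of size $w$ leads from $(i,-\ell)$ to $(i-1,-\ell)$. Its value is the total value sent down in (b) in columns $i,\dots,2t$.

(d) A *return pipe* of value $tL$ leads from $(0,-\ell)$ through the corners $(-p,-\ell)$ and $(-p,\ell)$ to $(1,\ell)$.

(e) For $1\le i\le2t-2$, a bundle of size $w$ leads from $(i,\ell)$ to $(i+1,\ell)$. Its value is $L$ times the number of odd integers in $(i,2t)$.

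```
o --4--> o --4--> o --4--> o --2--> o --2--> o
^                          |                 |
4                         [2]               [2]
|                          v                 v
o                 o <--1-- o --1--> o <--1-- o --1--> o
^                 |                 |                 |
4                 1                [2]                1
|                 v                 v                 v
o <--4-- o <--4-- o <--3-- o <--3-- o <--1-- o <--1-- o
```

*Figure 1: The construction for $\mathcal W=\{1,2\}$ and $t=p=2$. A valve [2] is a single arc of size 2. Every other label counts parallel arcs of size 1.*

At $m_i$ with $0<i<2t$, the inflow and the outflow are both $L$. The bottom row collects $(t-1)L+(L-w)+w=tL$, and the top row distributes this amount. The arc set is therefore balanced.

*Primitivity.* Let $B$ be a balanced subset. The interior vertices of a valve meet no other arcs, so $B$ has the same total size in each bundle of that valve. This number is divisible by all $s_i$ and thus equals $0$ or $L$.

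Balance at $m_i$ $(0<i<2t)$ now implies that $B$ contains either both links at $m_i$ completely or no arc of either. All links are nonempty, and consecutive links share such a vertex. So $B$ contains all link arcs or none. After passing to the complement, we may assume that it contains none.

Without the links, the digraph is acyclic. Its arcs lead from the lower columns into the bottom row, then through the return pipe and the top row into the upper columns, where they end. Hence $B=\emptyset$.

*Counting.* There are $2t(\ell+2)+3\ell+2p$ vertices. This is at most $q$ for
$$t=\left\lfloor\frac q{4(\ell+2)}\right\rfloor,\qquad p=\left\lfloor\frac q4-\frac{3\ell}2\right\rfloor .$$
The assumption on $q$ gives $p\ge1$ and $t\ge2$, hence $t\ge q/(6(\ell+2))$. The return pipe has $2p+2\ell+1\ge q/2-\ell-1\ge3q/8$ steps. Its total size is thus at least $q^2L/(16(\ell+2))$.

Apply Prop. 2 with a link arc as $a_0$. At most $tL\le qL$ arcs leave each vertex, which gives the bound on the number of PNs. □

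## 6 A Matching Upper Bound

Replace each arc of size $w$ in a sized digraph by $w$ parallel *unit arcs of class $w$*. A balanced set then decomposes into simple directed cycles of unit arcs, each of length at most $q$. We shall show that, for fixed $\mathcal W$, a primitive set consists of only $O(q)$ such cycles. The difficulty is that a cycle uses only fractions of the original arcs, and the rounding must preserve balance exactly.

Let $V$ be the vertex set. We may assume $|V|=q$. For an undirected multigraph $H$ and $X\subseteq V$, let $\operatorname{cut}_H(X)$ be the number of edges with exactly one end in $X$. The *resistance* of an edge is the effective resistance between its ends when all edges are unit resistors. It does not decrease when other edges are deleted (Rayleigh). It also equals the fraction of maximal spanning forests containing the edge (Kirchhoff). See [Lyons and Peres, 2016] for both facts.

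We need the following known result.

**Thin tree theorem** [Anari and Oveis Gharan, 2014]. *If every edge of a multigraph $H$ has resistance at most $\epsilon$, then $H$ has a maximal spanning forest $T$ with*
$$\operatorname{cut}_T(X)\le(8\epsilon+8\epsilon^2)\operatorname{cut}_H(X)\quad\text{for all }X\subseteq V. \tag{5}$$

This is a special case of their Theorem 1.2. That theorem considers a homogeneous strongly Rayleigh distribution with marginals at most $\epsilon_1$, and vectors with $\sum_ev_ev_e^{\top}=I$ and $\|v_e\|^2\le\epsilon_2$. It yields a set $T$ in the support with $\|\sum_{e\in T}v_ev_e^\top\|\le4(\epsilon_1+\epsilon_2)+2(\epsilon_1+\epsilon_2)^2$. To obtain (5), apply it in each component to the uniform spanning tree, which is strongly Rayleigh [Borcea et al., 2009]. As vectors, take the signed incidence vectors multiplied by the square root of the pseudoinverse of the Laplacian. Marginals and squared norms are then both equal to the resistances.

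For a family $\mathcal C$ of arc-disjoint directed cycles of unit arcs, let $H_w(\mathcal C)$ be the undirected multigraph on $V$ formed by its unit arcs of class $w$. From now on, $\epsilon=1/(20L)$.

**Lemma 1.** From any such family $\mathcal C$, one can delete at most $41\,rqL\ln(40L)$ cycles so that, for the remaining family $\mathcal C'$ and each $w\in\mathcal W$, every edge of $H_w(\mathcal C')$ has resistance at most $\epsilon$ in $H_w(\mathcal C')$.

**Proof.** As long as some current graph $H_w$ has an edge of resistance greater than $\epsilon$, mark one such edge and delete the cycle containing it. We bound the number $h$ of marked edges of a fixed class $w$. We may assume $h\ge q$.

Let $e_1,\dots,e_h$ be these edges in the order of marking. Put $M_i=(V,\{e_i,\dots,e_h\})$, and let $\tau_i$ be its number of maximal spanning forests, with $\tau_{h+1}=1$. When $e_i$ is marked, $M_i$ is a subgraph of the current $H_w$. Therefore $e_i$ has resistance greater than $\epsilon$ in $M_i$.

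If $e_i$ is a bridge of $M_i$, then $\tau_{i+1}=\tau_i$. This happens at most $q-1$ times, since each occurrence increases the number of components. Otherwise, Kirchhoff's formula gives $\tau_{i+1}\le(1-\epsilon)\tau_i$. Consequently,
$$\exp(\epsilon(h-q))\le\tau_1\le\sum_{i\le q}\binom hi\le\left(\frac{\mathrm e\,h}q\right)^q .$$
With $x=h/q$, and using $\ln(\epsilon x/2)\le\epsilon x/2-1$, we obtain
$$\epsilon(x-1)\le1+\ln x\le\epsilon x/2+\ln(2/\epsilon).$$
Hence $x\le2+40L\ln(40L)\le41L\ln(40L)$. Summing over the $r$ classes completes the proof. □

**Lemma 2.** Suppose that $\mathcal C'$ is nonempty and has the resistance property of Lemma 1. Let $A$ be the set of original arcs that have a unit arc in $\mathcal C'$. Then $A$ contains a nonempty balanced set.

**Proof.** Write $H_w=H_w(\mathcal C')$. Each edge keeps its direction as a reference orientation. For a real function $f$ on arcs, let $\partial f(v)$ be its sum over the arcs leaving $v$ minus its sum over the arcs entering $v$. We use the standard feasibility and integrality theorems for flows [Schrijver, 2003].

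Put the value $1/2$ on every edge of $H_w$, and let $b_w$ be the image of this function under $\partial$. As $\mathcal C'$ consists of directed cycles, $\sum_wb_w=0$.

*Step 1: Rounding the $b_w$ simultaneously.* By (5), each $H_w$ has a maximal spanning forest $T_w$ with
$$\operatorname{cut}_{T_w}(X)\le\frac9{20L}\operatorname{cut}_{H_w}(X)\quad\text{for all }X\subseteq V.$$
The function $b_w$ sums to zero on each component of $H_w$. So there is a real function $f_w$ on $T_w$, possibly with negative values, such that $\partial f_w=b_w$.

Together, the $f_w$ form a circulation on the union of the edge-disjoint forests $T_w$. Divide it by $L$, round it to an integer circulation by rounding each value up or down, and multiply by $L$. This gives functions $f'_w$ on $T_w$ with values in $L\mathbb Z$ and $|f'_w-f_w|\le L$. The functions $b'_w=\partial f'_w$ take values in $L\mathbb Z$ and satisfy $\sum_wb'_w=0$. Moreover, for all $X\subseteq V$,
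$$\Big|\sum_{v\in X}\big(b'_w(v)-b_w(v)\big)\Big|\le L\operatorname{cut}_{T_w}(X)\le\frac9{20}\operatorname{cut}_{H_w}(X). \tag{6}$$

*Step 2: Spreading the correction.* By (6) and the max-flow min-cut theorem, there is a function $h_w$ on $H_w$ with $|h_w|\le9/20$ and $\partial h_w=b'_w-b_w$. Thus $1/2+h_w$ has all its values in $(0,1)$, and $\partial(1/2+h_w)=b'_w$.

*Step 3: Returning to whole arcs.* Let $A_w$ be the set of arcs of size $w$ in $A$. For $a\in A_w$, let $x_w(a)$ be $1/w$ times the sum of $1/2+h_w$ over the unit arcs of $a$ occurring in $\mathcal C'$. Then $0<x_w(a)<1$ and $\partial x_w=b'_w/w$.

Since $w$ divides $L$, the vector $b'_w/w$ is integral. Hence the polytope
$$\{x\in[0,1]^{A_w}:\ \partial x=b'_w/w\}$$
has integral vertices. It contains $x_w$, so it has a nonzero vertex whenever $A_w\ne\emptyset$. Let $B_w$ be the support of such a vertex. If $A_w=\emptyset$, then $b'_w=0$, and we put $B_w=\emptyset$.

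The set $\bigcup_wB_w$ is nonempty. It is balanced because $\sum_ww\cdot(b'_w/w)=0$. □

**Proposition 5.** For all $q$ and $\mathcal W$,
$$G(q,\mathcal W)\le42\,r\,q^2L\ln(40L).$$
Consequently, for every instance and every equitable aggregation function $\mathcal I$,
$$K_{\mathcal I}\le42(r+1)\ln(40L)\,\frac{q^2L}{w_{\min}}\,K_u .$$

**Proof.** Decompose the unit arcs of a primitive set into $F$ simple directed cycles. Its total size is at most $qF$. Fix an original arc $a_0$, discard the at most $L$ cycles using one of its unit arcs, and apply Lemma 1 to the rest.

If a cycle remained, Lemma 2 would give a nonempty balanced subset avoiding $a_0$, contrary to primitivity. Therefore
$$F\le L+41\,rqL\ln(40L)\le42\,rqL\ln(40L).$$
The second assertion follows from Prop. 1, since adding $\gcd\mathcal W$ to $\mathcal W$ does not change $L$. □

Propositions 4 and 5 prove (2).

**Corollary.** The following statements hold both for arbitrary and for planar instances.

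(i) Fix $\mathcal W$ with $r\ge2$. Over instances with at most $n$ PNs and at most $q$ shelters, the supremum of $K_{\max}/K_u$ is $\Theta(\min(n,q^2))$, with constants depending only on $\mathcal W$.

(ii) For $r\ge2$, $q\ge8(\ell+2)$ and unrestricted $n$, the supremum is $q^2L^{1+o(1)}/w_{\min}$, uniformly as $L\to\infty$. In particular, for $\mathcal W=\{1,\dots,W\}$ and $q\ge8(W+2)$, it is $q^2\exp((1+o(1))W)$ as $W\to\infty$.

**Proof.** (i) The upper bound follows from Props. 1 and 5. For the lower bound, put $q'=\min(q,\lfloor\sqrt{n/L}\rfloor)$. If $q'\ge8(\ell+2)$, apply Prop. 4 with $q'$. Otherwise, $\min(n,q^2)$ is bounded in terms of $\mathcal W$, and it suffices that the ratio is at least 1.

(ii) We have $\ell\le\log_2L$. Also, $r$ is at most the number of divisors of $L$, which is $L^{o(1)}$. Finally, $\operatorname{lcm}(1,\dots,W)=\exp((1+o(1))W)$ by the prime number theorem. □

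Thus, for fixed sizes, the order $n$ in (1) is attained precisely when $q=\Omega(n)$ if there is one size, and precisely when $q=\Omega(\sqrt n)$ if there are several.

**Remark.** The strong thin tree conjecture asserts that every $k$-edge-connected multigraph has a spanning tree containing at most a fraction $C/k$ of each cut, for an absolute constant $C$. A proof has been announced in [OpenAI, 2026]. None of our propositions depends on it, but it would remove the logarithm from Prop. 5. In place of Lemma 1, repeatedly delete all cycles crossing a nonempty cut of some $H_w$ in an edge of class $w$, whenever that cut has fewer than $\lceil3CL\rceil$ edges. Each round increases the number of components of that $H_w$, so only $O(rqL)$ cycles are deleted. The remaining components have trees thin enough for (6).

## 7 A Fixed Number of Shelters

Prop. 4 needs enough shelters to build the valves. If $q$ is fixed, the growth in the largest size is polynomial, and its exponent can be determined exactly.

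**Proposition 6.** Fix $q\ge2$, and let $\mathcal W=\{1,\dots,W\}$. As $W\to\infty$,
$$\Big(\frac q2-o(1)\Big)W^q\le\rho^{pl}(q,\mathcal W)\le\rho(q,\mathcal W)\le(2q)^{q-1}W^q .$$

**Proof.** For the upper bound, we follow [Eisenbrand et al., 2018]. Represent each arc $a=(u,v)$ of a primitive set by the vector $w(a)(e_u-e_v)$, omitting the redundant last coordinate. These vectors lie in $\mathbb Z^{q-1}$, have maximum norm at most $W$, and sum to zero.

By the Steinitz lemma [Grinberg and Sevast'yanov, 1980], such vectors can be ordered so that all partial sums have maximum norm at most $(q-1)W$. By primitivity, the nonempty partial sums are distinct. So there are at most $(2qW)^{q-1}$ arcs, each of size at most $W$. Now apply Prop. 1.

For the lower bound, let $p_1,\dots,p_q$ be the $q$ largest primes not exceeding $W$. Each of them is $(1-o(1))W$. Put $Q=p_2\cdots p_q$. The solutions of $tQ\equiv1$ and $tQ\equiv-1\pmod{p_1}$ in $\{1,\dots,p_1-1\}$ add up to $p_1$. Choose one of them with $t\ge p_1/2$.

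Orient a regular $q$-gon with unit sides cyclically. On side $i\ge2$, place a bundle of value $tQ$ and size $p_i$. Side 1 is treated as follows:

- If $tQ\equiv1$, place a bundle of value $tQ-1$ and size $p_1$, and a parallel arc $a_0$ of size 1.
- If $tQ\equiv-1$, place a bundle of value $tQ+1$ and size $p_1$, and an opposite arc $a_0$ of size 1.

This arc set is balanced. A balanced subset avoiding $a_0$ has the same total size in all $q$ bundles. That size is divisible by $p_1Q$ and is at most $tQ<p_1Q$, so it is zero. Any balanced subset or its complement avoids $a_0$, and hence the set is primitive. Prop. 2 gives
$$\rho^{pl}(q,\mathcal W)\ge N-1\ge qtQ-1\ge\tfrac q2\,p_1\cdots p_q-1 .\qquad\square$$

In these instances, one PN has size 1 and all others have size $(1-o(1))W$. Therefore $N-1=(1-o(1))\,n\,w_{\max}/w_{\min}$. So when the sizes may grow, the bound (1) is asymptotically sharp including its leading constant. For $q=2$, all points even lie on a line.

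## 8 Soft Capacities and the Location Stage

Two short observations delimit the results. First, the quadratic order and the dependence on $L$ disappear if the shelters may be overfilled by one PN.

**Proposition 7.** For every instance, there is an assignment of whole PNs that exceeds each capacity by at most $w_{\max}$, has total cost at most $qK_u$, and has largest distance at most the Rawlsian optimum. Both benchmarks refer to the original capacities.

**Proof.** Split all PNs into single persons. This increases neither $K_u$ nor the Rawlsian optimum. By Prop. 1 with $G(q,\{1\})=q$, the split instance has a Rawlsian allocation of total cost at most $qK_u$. View it as a fractional allocation of the original PNs.

By [Shmoys and Tardos, 1993], a fractional allocation can be rounded to an integral assignment of no larger cost, which uses only pairs $(k,j)$ in its support and exceeds each capacity by at most $w_{\max}$. □

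Second, no bound independent of $n$ is possible once the locations are chosen as well. In the two-stage model of [Gutjahr, 2021], PN $k$ has $w_k$ inhabitants, and $N=\sum_kw_k$. In scenario $s$, which has probability $p_s$, a number $b_k^s\le w_k$ of them must be evacuated.

For a location decision $x$, let $\sigma(x,s)$ be the Rawlsian optimum in scenario $s$, and put $\bar\sigma(x)=\sum_sp_s\sigma(x,s)$. Let $\varphi_k(x)$ be the expected cost of an inhabitant of $k$ under the Rawlsian second-stage allocations. The Global Ex-Post policy (GEP) minimizes $\bar\sigma(x)$, and the Recursive Ex-Ante policy (REA) minimizes $\max_k\varphi_k(x)$.

**Proposition 8.** Let $b_{\min}$ be the smallest positive $b^s_k$. For the Rawlsian measure, the expected total cost of both GEP and REA is at most $N/b_{\min}$ times the utilitarian optimum of the two-stage problem. This is tight in the plane, even with one scenario, two candidate locations and one shelter to be opened.

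**Proof.** Let $x^u$ be the utilitarian location decision. The utilitarian optimum is at least $b_{\min}\bar\sigma(x^u)$. The cost of GEP is at most $N\min_x\bar\sigma(x)\le N\bar\sigma(x^u)$. If REA chooses $x$, its cost is
$$\sum_kw_k\varphi_k(x)\le N\max_k\varphi_k(x)\le N\max_k\varphi_k(x^u)\le N\bar\sigma(x^u).$$

For tightness, let everyone be affected, and take two candidate locations $u,v$ at distance 1, each with capacity $N$. Place a smallest PN at distance $1+\delta$ from $u$ and 1 from $v$, and all other PNs at $u$. Both policies open $v$, at total cost $N$. Opening $u$ costs $(1+\delta)b_{\min}$. Let $\delta\to0$. □

## 9 Conclusions

For a fixed set of node sizes, the worst-case price of Rawlsian fairness in the allocation stage is bounded independently of the number of nodes. It is linear in the number of shelters if there is one size, and quadratic otherwise. Restricting the distances to the Euclidean plane improves neither order.

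Several questions remain. (i) Props. 4 and 5 agree in $q$, but differ by a factor of order $r\ell\log L$ in their dependence on the sizes. (ii) Our upper bounds for the allocation stage cover all equitable aggregation functions, but tightness is shown only for the Rawlsian measure. (iii) The lower-bound instances have full shelters and rely on small differences between distances. It would be useful to know whether the quadratic order persists in the plane when the largest distance may exceed its optimum by a fixed factor.

## References

[Anari and Oveis Gharan, 2014] Anari, N. and Oveis Gharan, S. (2014). The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143.

[Asadpour et al., 2017] Asadpour, A., Goemans, M. X., Mądry, A., Oveis Gharan, S., and Saberi, A. (2017). An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4):1043–1061.

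[Bertsimas et al., 2011] Bertsimas, D., Farias, V. F., and Trichakis, N. (2011). The price of fairness. *Operations Research*, 59(1):17–31.

[Borcea et al., 2009] Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22(2):521–567.

[Caragiannis et al., 2012] Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., and Kyropoulou, M. (2012). The efficiency of fair division. *Theory of Computing Systems*, 50(4):589–610.

[Cohen et al., 2016] Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. In *Proceedings of APPROX/RANDOM 2016*.

[Diaconis et al., 1996] Diaconis, P., Graham, R. L., and Sturmfels, B. (1996). Primitive partition identities. In *Combinatorics, Paul Erdős is Eighty*, volume 2. Bolyai Society.

[Eisenbrand et al., 2018] Eisenbrand, F., Hunkenschröder, C., and Klein, K.-M. (2018). Faster algorithms for integer programs with block structure. In *Proceedings of ICALP 2018*.

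[Grinberg and Sevast'yanov, 1980] Grinberg, V. S. and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14(2):125–126.

[Gutjahr, 2021] Gutjahr, W. J. (2021). Inequity-averse stochastic decision processes. *European Journal of Operational Research*, 288(1):258–270.

[Harvey and Olver, 2014] Harvey, N. J. A. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. In *Proceedings of SODA 2014*.

[Lyons and Peres, 2016] Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

[Marcus et al., 2015] Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350.

[Nicosia et al., 2017] Nicosia, G., Pacifici, A., and Pferschy, U. (2017). Price of fairness for allocating a bounded resource. *European Journal of Operational Research*, 257(3):933–943.

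[OpenAI, 2026] OpenAI (2026). The strong thin tree conjecture. Preprint of September 23, 2026, github.com/openai/math.

[Schrijver, 2003] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

[Shmoys and Tardos, 1993] Shmoys, D. B. and Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474.

[Sturmfels, 1996] Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society.
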